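\documentclass[a4paper,12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{hyperref}

\newcommand*{\cA}{\mathcal{A}}
\newcommand*{\cF}{\mathcal{F}}
\newcommand*{\cS}{\mathcal{S}}
\newcommand*{\N}{\mathbb{N}}
\newcommand*{\Z}{\mathbb{Z}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\Linfm}{L^{\infty-}}
\newcommand*{\Ltwop}{L^{2+}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}

\title{Optimal trade execution with stochastic liquidity parameters in discrete time: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the discrete-time execution problem of Ackermann, Kruse and Urusov, posed in a block-shaped order book whose depth and resilience are random.
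Under a convexity condition and moment conditions, their main theorem expresses the minimal expected costs and the unique optimal strategy through a scalar backward recursion.
We give a short, self-contained proof of the whole theorem under the same conditions.
A substitution known from continuous time turns the recursion into the completion of one square.
This identity gives both bounds on the solution of the recursion and, when summed over time, the value function, optimality and uniqueness.
The dynamic programming principle is not used.
\end{abstract}

\section*{Introduction}

A large order consumes the offers in a limit order book and pushes the price away from its unaffected level.
The size of the push depends on the depth of the book, and its persistence depends on the resilience.
An investor who has to unwind a position by a deadline must weigh the cost of trading now against its effect on later prices, without knowing the future depth or resilience.

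Ackermann, Kruse and Urusov \cite{AKU} describe this situation by two positive adapted processes $\gamma$ and $\beta$.
If the price deviates by $d$ from its unaffected level at time $k$, then a trade of size $\zeta$ costs $(d+\frac{\gamma_k}{2}\zeta)\zeta$ and leads to the deviation $(d+\gamma_k\zeta)\beta_{k+1}$ at time $k+1$.
Purchases and sales are both permitted.
Suppose that $E[\beta_{k+1}^2\gamma_k/\gamma_{k+1}|\cF_k]<1$ at all times before the deadline and that the moment conditions recalled below hold.
The main theorem of \cite{AKU} then states that the minimal expected costs of closing a position $x$, starting at time $n$ with deviation $d$, are
\[
V_n(x,d)=\frac{Y_n}{\gamma_n}(d-\gamma_nx)^2-\frac{d^2}{2\gamma_n},
\]
where $Y$ is the $(0,\frac12]$-valued solution of an explicit backward recursion.
It also identifies the unique optimal strategy.

\medskip
The purpose of this note is to prove that theorem more simply.
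The only earlier proof in this generality that we know of is the one in \cite[Appendix~A]{AKU}.
Ours differs from it in three respects.
\begin{enumerate}[(a)]
\item
In \cite{AKU} the one-period minimization produces a general quadratic form in $(x,d)$.
Its special shape is recovered afterwards, by proving a translation identity for $V_n$, differentiating it and solving for the second derivatives.
We work in the variables $x-d/\gamma_k$ and $\zeta+d/\gamma_k$, in which the shape is present from the start, so this part of the argument disappears.
\item
In \cite{AKU} the bounds $Y_n>0$ and $Y_n\le\frac12$ each require a separate computation, the first through a conditional Cauchy--Schwarz inequality.
We obtain them by evaluating at two points the same identity that gives optimality.
\item
The proof in \cite{AKU} invokes the dynamic programming principle for essential infima.
We need only a telescoping sum.
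It shows that the expected costs of any admissible strategy exceed the claimed minimum by the conditional expectation of an explicit sum of squares.
\end{enumerate}
Apart from elementary algebra, the proof uses basic properties of conditional expectations and H\"older's inequality.

\medskip
Section~\ref{sec:problem} recalls the control problem.
Section~\ref{sec:main} states the theorem and explains the substitution.
The complete proof is in Appendix~\ref{a:proof}, and Appendix~\ref{b:int} records the standard integrability rules that it uses.

\subsection*{Extended literature discussion}

The work closest to this note falls into two groups.
The first treats discrete time by backward induction on the value function.
It includes Obizhaeva and Wang \cite{OW} for constant liquidity parameters, Fruth, Sch\"oneborn and Urusov \cite[Section~6]{FSU} for deterministic time-varying parameters and trading in one direction, Siu et al.\ \cite{SGZE} for regime-switching resilience, and Chen, Ludkovski and Vo\ss\ \cite{CLV} for additive noise in the deviation.
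The paper \cite{AKU} belongs to this group as well.

The second group rewrites the cost functional, and the ideas that we use come from there.
Representations of the costs through the squared deviation appear in \cite{FSU} and, in the context of super-replication, in Bank and Dolinsky \cite{BD}.
In continuous time, \cite[Theorem~3.1]{AKUcadlag} writes the costs as a candidate value plus an integrated square, given a suitable solution of a quadratic backward stochastic differential equation.
Formula~\eqref{eq:excess} below is its discrete analogue.
Also in continuous time, \cite{AKUreducing} takes the scaled deviation as the control and a scaled ``hidden deviation'' as the state, and so arrives at a standard linear-quadratic problem; see \cite{AKUmulti} for several assets.
Up to sign and scaling, these are our variables.
The continuous-time results do not contain the discrete-time theorem, and we do not apply them.
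Since we substitute only within a single period, we also need neither a correspondence between two control problems nor a solvability theorem from linear-quadratic theory.

Verification by completing squares is classical in stochastic control (see, e.g., \cite{Astrom}).
Two further observations are retained from \cite{AKU}: the upper bound on $Y$ comes from a comparison with immediate closure, and the optimal trades are integrable because the denominator in the recursion has a simple lower bound.
Our contribution is to arrange these ingredients so that the entire theorem follows from one identity.

\section{The execution problem with random depth and resilience}
\label{sec:problem}

We use the setting of \cite[Section~1]{AKU}.
Time indices are integers, and relations between random variables hold almost surely.

\paragraph{Mathematical formulation}
We work on a probability space $(\Omega,\cF,P)$ with a filtration $(\cF_k)_{k\in\Z}$ and write $E_k=E[\,\cdot\,|\cF_k]$.
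Put
\[
\Linfm=\bigcap_{1\le p<\infty}L^p,\qquad
\Ltwop=\bigcup_{p>2}L^p,\qquad
\cS_k=\{Z\in\Ltwop: Z\text{ is $\cF_k$-measurable}\}.
\]
The data are a horizon $N\in\N$ and strictly positive adapted processes $\beta$ and $\gamma$ with $\beta_k,\gamma_k\in\Linfm$ for all $k\in\Z$.
We set $\eta_k=\gamma_k/\gamma_{k-1}$.

Fix $n\le N$ and $x,d\in\R$.
The set $\cA_n(x)$ of admissible strategies consists of all $\xi=(\xi_k)_{n\le k\le N}$ with $\xi_k\in\cS_k$ and $x+\sum_{k=n}^N\xi_k=0$.
Each strategy determines processes $X$ and $D$ through
\begin{equation}\label{eq:state}
X_{n-1}=x,\quad D_{n-}=d,\qquad
X_k=X_{k-1}+\xi_k,\quad
D_{(k+1)-}=(D_{k-}+\gamma_k\xi_k)\beta_{k+1}.
\end{equation}
The expected costs and the value function are
\begin{equation}\label{eq:value}
J_n(x,d,\xi)=E_n\left[\sum_{k=n}^N\Big(D_{k-}+\frac{\gamma_k}{2}\xi_k\Big)\xi_k\right],
\qquad
V_n(x,d)=\essinf_{\xi\in\cA_n(x)}J_n(x,d,\xi).
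\end{equation}
A strategy $\xi\in\cA_n(x)$ is \emph{optimal} if $J_n(x,d,\xi)=V_n(x,d)$.

\paragraph{Financial interpretation}
At time $k$ the investor holds $X_{k-1}$ shares and sees the price deviation $D_{k-}$ and the depth $1/\gamma_k$.
She buys $\xi_k$ shares, with negative values standing for sales.
Her order moves the deviation linearly to $D_{k-}+\gamma_k\xi_k$, so the average surcharge per share is $D_{k-}+\frac{\gamma_k}{2}\xi_k$.
Before her next trade the deviation is multiplied by the resilience factor $\beta_{k+1}$, which may exceed~$1$.
Admissibility requires $X_N=0$.

\begin{remark}\label{rem:state}
If $X_{k-1},D_{k-},\xi_k\in\cS_k$, then \eqref{eq:state} and Lemma~\ref{lem:int} give $X_k,D_{(k+1)-}\in\cS_{k+1}$.
Hence $X_{k-1},D_{k-}\in\cS_k$ for $n\le k\le N$ along every admissible strategy, and all summands in~\eqref{eq:value} are integrable.
\end{remark}

\section{Minimal costs and the optimal strategy}
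\label{sec:main}

Here is Theorem~2.1 of \cite{AKU}, with names given to the terms of the recursion.

\begin{theo}[Ackermann, Kruse and Urusov]\label{thm:main}
Suppose that $\beta_n,\gamma_n,1/\gamma_n\in\Linfm$ for all $n\le N$, and that
\[
\alpha_n:=1-E_n\left[\frac{\beta_{n+1}^2}{\eta_{n+1}}\right]>0
\quad\text{and}\quad
\frac1{\alpha_n}\in\Linfm
\qquad\text{for all }n<N.
\]
Set $Y_N=\frac12$ and, recursively for $n<N$,
\begin{equation}\label{eq:rec}
\begin{aligned}
A_n&=\frac{\alpha_n}{2}+E_n\left[\frac{Y_{n+1}}{\eta_{n+1}}(\beta_{n+1}-\eta_{n+1})^2\right],
&\quad
B_n&=E_n\big[Y_{n+1}(\beta_{n+1}-\eta_{n+1})\big],\\
Y_n&=E_n[\eta_{n+1}Y_{n+1}]-\frac{B_n^2}{A_n},
&
K_n&=\frac{B_n}{A_n}.
\end{aligned}
\end{equation}
This recursion is well defined, and the following hold for all $n\le N$ and $x,d\in\R$.
\begin{enumerate}[(i)]
\item
We have $0<Y_n\le\frac12$.
\item
The minimal expected costs are
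\begin{equation}\label{eq:V}
V_n(x,d)=\frac{Y_n}{\gamma_n}(d-\gamma_nx)^2-\frac{d^2}{2\gamma_n}.
\end{equation}
\item
The optimal trade at time $n$ is unique up to a null set, belongs to $\Linfm$, and equals
\begin{equation}\label{eq:feedback}
\xi_n^*(x,d)=K_n\Big(x-\frac d{\gamma_n}\Big)-\frac d{\gamma_n}
\quad\text{if }n<N,
\qquad
\xi_N^*(x,d)=-x.
\end{equation}
\item
Running~\eqref{eq:state} with the trades $\xi_k=\xi_k^*(X_{k-1},D_{k-})$, $n\le k\le N$, produces a strategy $\xi^*\in\cA_n(x)$, and $\xi^*$ is the unique optimal strategy.
\end{enumerate}
\end{theo}

We prove the theorem in Appendix~\ref{a:proof}.
The next two remarks explain the variables used there and what the argument gives in addition.
The proof does not depend on them.

\begin{remark}[Choice of variables]
Consider a trade $\zeta$ made at time $k<N$ in the state $(x,d)$.
It adds $\zeta$ both to $x$ and to $d/\gamma_k$.
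The investor therefore has no influence on $h=x-d/\gamma_k$ at this time, while she can give $u=\zeta+d/\gamma_k$ any value she likes.
The quantity $-\gamma_kh$ is the hidden deviation of \cite{AKUreducing}, and $\gamma_ku$ is the deviation just after the trade.
In these variables the optimal rule~\eqref{eq:feedback} reads $u=K_kh$, and closing the position at once means $u=-h$.
These two choices yield the lower and the upper bound on $Y_k$, respectively.
\end{remark}

\begin{remark}[Costs of suboptimal trading]
Under the assumptions of Theorem~\ref{thm:main}, formula~\eqref{eq:excess} below gives the exact loss of every admissible strategy.
A trade at time $k<N$ that misses the optimal size for the current state by $\varepsilon_k$ contributes $E_n[\gamma_kA_k\varepsilon_k^2]$ to $J_n-V_n$, and the contributions of different times add up.
\end{remark}

\appendix

\section{Proof of Theorem~\ref{thm:main}}
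\label{a:proof}

\begin{proof}
The assumptions and Lemma~\ref{lem:int} give $\eta_k,1/\eta_k\in\Linfm$ for $k\le N$.
Every integrand below is a sum of products of one factor in $\Linfm$ and at most two factors in $\Ltwop$.
By the same lemma these products are integrable, so $\cF_k$-measurable factors can be taken out of $E_k$.

\medskip\noindent
\emph{Step 1: Completing the square.}
Let $k<N$ and suppose that $0<Y_{k+1}\le\frac12$, as is the case for $k=N-1$.
Then $A_k,B_k\in\Linfm$ and $A_k\ge\alpha_k/2>0$.
Thus $Y_k$ and $K_k$ are well defined, and $K_k\in\Linfm$ because $|K_k|\le2|B_k|/\alpha_k$.
For $h,u\in\cS_k$, expanding the square and using~\eqref{eq:rec} gives
\begin{equation}\label{eq:square}
\begin{split}
Q_k(h,u)&:=\frac{\alpha_k}{2}u^2
+E_k\left[\eta_{k+1}Y_{k+1}\Big(h+u-\frac{\beta_{k+1}}{\eta_{k+1}}u\Big)^2\right]\\
&\phantom{:}=E_k[\eta_{k+1}Y_{k+1}]\,h^2-2B_khu+A_ku^2\\
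&\phantom{:}=Y_kh^2+A_k(u-K_kh)^2.
\end{split}
\end{equation}
In particular, $Y_k=Q_k(1,K_k)\ge\frac{\alpha_k}{2}K_k^2$, so $Y_k>0$ on $\{K_k\ne0\}$.
On $\{K_k=0\}$ we have $Y_k=E_k[\eta_{k+1}Y_{k+1}]>0$ by~\eqref{eq:rec}.
Moreover,
\[
Y_k\le Q_k(1,-1)
=\frac{\alpha_k}{2}+E_k\left[Y_{k+1}\frac{\beta_{k+1}^2}{\eta_{k+1}}\right]
\le\frac{\alpha_k}{2}+\frac{1-\alpha_k}{2}=\frac12.
\]
By backward induction, all of this holds for every $k<N$.
This proves~(i).

\medskip\noindent
\emph{Step 2: One trade.}
For $k\le N$ let $W_k(x,d)=\gamma_kY_k(x-\frac d{\gamma_k})^2-\frac{d^2}{2\gamma_k}$, which is the right-hand side of~\eqref{eq:V} at time $k$.
Take $k<N$ and $x,d,\zeta\in\cS_k$, and put
\[
h=x-\frac d{\gamma_k},\qquad u=\zeta+\frac d{\gamma_k}.
\]
The trade $\zeta$ leads to the next state $x'=x+\zeta=h+u$, $d'=(d+\gamma_k\zeta)\beta_{k+1}=\gamma_k\beta_{k+1}u$.
Since $\gamma_{k+1}=\gamma_k\eta_{k+1}$, we have
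\begin{align*}
\Big(d+\frac{\gamma_k}{2}\zeta\Big)\zeta
&=\frac{\gamma_k}{2}u^2-\frac{d^2}{2\gamma_k},\\
W_{k+1}(x',d')
&=\gamma_k\eta_{k+1}Y_{k+1}\Big(h+u-\frac{\beta_{k+1}}{\eta_{k+1}}u\Big)^2
-\frac{\gamma_k}{2}\,\frac{\beta_{k+1}^2}{\eta_{k+1}}u^2.
\end{align*}
Adding the two lines and applying $E_k$ yields $\gamma_kQ_k(h,u)-\frac{d^2}{2\gamma_k}$ on the right.
As $u-K_kh=\zeta-\xi_k^*(x,d)$, identity~\eqref{eq:square} turns this into
\begin{equation}\label{eq:onestep}
\Big(d+\frac{\gamma_k}{2}\zeta\Big)\zeta+E_k[W_{k+1}(x',d')]
=W_k(x,d)+\gamma_kA_k\big(\zeta-\xi_k^*(x,d)\big)^2.
\end{equation}

\medskip\noindent
\emph{Step 3: Summation.}
Fix $n\le N$, $x,d\in\R$ and $\xi\in\cA_n(x)$.
The last trade is $\xi_N=-X_{N-1}$.
It costs $\frac{\gamma_N}{2}X_{N-1}^2-D_{N-}X_{N-1}$, which equals $W_N(X_{N-1},D_{N-})$ because $Y_N=\frac12$.
For $n\le k<N$, Remark~\ref{rem:state} allows us to apply~\eqref{eq:onestep} to the triple $(X_{k-1},D_{k-},\xi_k)$.
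When we take $E_n$ and sum over $k$, the $W$-terms telescope and leave
\begin{equation}\label{eq:excess}
J_n(x,d,\xi)=W_n(x,d)
+E_n\left[\sum_{k=n}^{N-1}\gamma_kA_k\big(\xi_k-\xi_k^*(X_{k-1},D_{k-})\big)^2\right].
\end{equation}
The weights $\gamma_kA_k$ are strictly positive.
Hence $J_n(x,d,\xi)\ge W_n(x,d)$, with equality if and only if $\xi_k=\xi_k^*(X_{k-1},D_{k-})$ for all $k$ (for $k=N$ this is automatic).
These equations determine the trades one after another, so they hold precisely when $\xi=\xi^*$.

It remains to check that $\xi^*$ is admissible.
By Step~1, each map $\xi_k^*(\cdot,\cdot)$ is linear with $\cF_k$-measurable coefficients in $\Linfm$.
It therefore sends $\R^2$ into $\Linfm$ and $\cS_k\times\cS_k$ into $\cS_k$.
By Remark~\ref{rem:state} and induction, the trade of $\xi^*$ at each time $k$ lies in $\cS_k$.
Its last trade closes the position, so $\xi^*\in\cA_n(x)$.

Thus $V_n=W_n$, and $\xi^*$ is the only optimal strategy.
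This proves (ii) and~(iv), and also~(iii), since the first trade of $\xi^*$ is $\xi_n^*(x,d)\in\Linfm$.%
\footnote{For $n<N$, one may instead understand an optimal trade as a minimizer over $\cS_n$ of the current costs plus the expected value function at the next state.
Since $V=W$, identity~\eqref{eq:onestep} shows that $\xi_n^*(x,d)$ is the unique optimal trade in this sense too.}
\end{proof}

\section{Integrability rules}
\label{b:int}

\begin{lemma}\label{lem:int}
The sets $\Linfm\subseteq\Ltwop$ are vector spaces, $\Linfm$ is stable under conditional expectations, and
\[
\Linfm\cdot\Linfm\subseteq\Linfm,\qquad
\Linfm\cdot\Ltwop\subseteq\Ltwop,\qquad
\Ltwop\cdot\Ltwop\subseteq L^1.
\]
\end{lemma}

\begin{proof}
The spaces $L^p$ decrease in $p$, and conditional expectation is a contraction on each of them.
This gives the first two claims.
The inclusions follow from H\"older's inequality $\|UZ\|_r\le\|U\|_p\|Z\|_q$, where $\frac1r=\frac1p+\frac1q$.
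For the first, take any $r\ge1$ and $p=q=2r$.
For the second, given $Z\in L^q$ with $2<q<\infty$, take any $r\in(2,q)$.
For the third, take $p=q=2$.
\end{proof}

\end{document}
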